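\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\title{Closed-Form Normalized Maximum Likelihood with Luckiness\\ for Linear Concentration Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With conjugate luckiness, the normalized maximum likelihood (LNML) of the multivariate normal family is a constant times a power of a rational function of the data.
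We ask which Gaussian models with linear constraints on the precision matrix share this closed form.
They are the models whose maximum likelihood estimator is rational.
We prove that every such model has a spherical marginal, and that each of its precision matrices has a Cholesky-type decomposition inside the model.
We then classify the \emph{unmixed} models, whose minors do not include two spin factors of the same matrix size and different dimensions.
An unmixed model has the closed form if and only if it is block-Cholesky after a linear change of variables.
The restriction cannot be removed: in every even dimension $m\ge6$ we give a model that has the closed form and is not block-Cholesky in any coordinates.
\end{abstract}

\section{Introduction}

The normalized maximum likelihood (NML) \cite{shtarkov} does not exist for the normal family, but its version with luckiness (LNML) \cite{grunwald} does.
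Miyaguchi \cite{miyaguchi} computed the LNML for unknown mean and covariance, found a power of a determinant, and asked for an extension to other exponential families.
The first candidates are the linear concentration models, which include graphical and coloured graphical models.
For them, a formula of the same kind exists exactly when the maximum likelihood estimator (MLE) is rational.

Several sufficient conditions for a rational MLE are known, but little is known in the converse direction.
In this paper we derive Cholesky structure from rationality alone.
This gives a structure theorem for all linear concentration models with rational MLE, and a classification of the unmixed ones.
It also leads to closed forms that no fixed order of elimination produces.

Section~2 reviews LNML and earlier work.
Section~3 introduces the faces and minors of a model.
Section~4 contains the main theorems, and Section~5 discusses what remains open.

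\section{NML with Luckiness (LNML)}

A \emph{model} is a linear space $L$ of real symmetric $m\times m$ matrices that contains a positive definite matrix.
It stands for the distributions $N(0,K^{-1})$ with $K\in L$, $K\succ0$.
A linear change of variables replaces $L$ by a \emph{congruent} model $gLg\T$.
For $S\succ0$, define $Q_L(S)$ by
\[
 -\log Q_L(S)-m=\max_{K\in L,\,K\succ0}\{\log\det K-\tr KS\}.
\]
It depends only on the functional $x=S|_L\in L^*$ given by $K\mapsto\tr KS$, and we write $Q_L(S)=q(x)$.
The maximizer $\hat K(x)$ is the MLE, and
\[
 \hat K(x)^{-1}|_L=x,\qquad q=1/\det\hat K,\qquad \hat K=\nabla\log q .
\]

Take the conjugate luckiness $\pi(K)=(\det K)^{\nu/2}\exp(-\frac\nu2\tr K\Sigma_0)$, where $\Sigma_0\succ0$ and $\nu>m-1$.
The LNML of data $z^n=(z_1,\dots,z_n)$ is the maximum over $K$ of the likelihood times $\pi(K)$, normalized to a density.
Hence
\begin{equation}\label{eq:lnml}
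 \bar p_n(z^n)\propto Q_L(\bar\Sigma_n)^{-\frac{n+\nu}2},\qquad
 \bar\Sigma_n=\frac1{n+\nu}\Bigl(\nu\Sigma_0+\sum_{i=1}^nz_iz_i\T\Bigr).
\end{equation}
The normalizing constant, or capacity, is finite because $Q_L\ge\det$.
For the full model $Q_L=\det$, which gives the form found in \cite{miyaguchi}.

We call $L$ \emph{rational} if $Q_L$ is a rational function.
Equivalently, $\hat K$ is rational, that is, the maximum likelihood degree is one.
For $n\ge m$ the matrices $\bar\Sigma_n$ fill an open set, so this is also equivalent to $\bar p_n^{\,2/(n+\nu)}$ being a rational function of $\bar\Sigma_n$.
This is what we mean by a closed-form LNML.
An unknown mean is covered as well.
If $K$ and $\eta=K\mu$ range jointly over a linear space, border $K$ by $-\eta$ and a free corner entry, and append a coordinate $1$ to the data.

The basic source of rational models is elimination of variables.

\begin{definition}\label{def:bc}
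A model is \emph{block-Cholesky} if it is congruent to the last term of a sequence $L_1=\RR I_{b_1},L_2,\dots,L_r$ with
\[
 L_i=\left\{\begin{pmatrix}K_0&W\T\\ W&\alpha I_{b_i}\end{pmatrix}:K_0\in L_{i-1},\ W\in\cW_i,\ \alpha\in\RR\right\},
\]
where $\cW_i$ is a linear space of matrices such that $W\T W\in L_{i-1}$ for all $W\in\cW_i$.
\end{definition}

For chordal graphs this is a perfect elimination ordering.
Ishi \cite{ishi} and Chojecki, Graczyk, Ishi and Ko{\l}odziejek \cite{cgik} developed Cholesky structures of this kind to evaluate normalizing constants.
Definition~\ref{def:bc} is a version with scalar diagonal blocks, and we borrow its name from \cite{cgik}.

Converse results have been limited to special classes.
A graphical model is rational only if its graph is chordal \cite{su}.
Jensen \cite{jensen} classified the models that are also linear in the covariance.
Wei \cite{wei} showed that an irreducible complete hyperbolic polynomial with polynomial multiplicative Legendre transform is a Jordan determinant, a case of a question in \cite{ekp}.
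Am\'endola et al.\ \cite{agkms} described Gaussian models with rational MLE by a nonlinear differential equation.
We know of no earlier structure theorem for all rational linear concentration models.

\section{Faces and Minors}

Let $C$ be the cone of positive semidefinite matrices in $L$, and let $M$ be the interior of the dual cone $C^*\subset L^*$.
Then $C^*=\{S|_L:S\succeq0\}$, and $M$ is the domain of $q$.
Write $d=\dim L$ and $p=\det|_L$, and let $\Sym(U)$ denote the symmetric matrices with range in $U$.

A face $F$ of $C$ is determined by its \emph{support} $U_F$, the range of any relative interior point.
Its span $L_F=L\cap\Sym(U_F)$ is a model on $U_F$.
The \emph{rank} of $F$ is $\dim U_F$.
The smallest face $F\vee G$ containing $F$ and $G$ has support $U_F+U_G$.
We use the same letter for an extreme ray and a matrix spanning it.

With respect to $U_F\oplus U_F^\perp$, write
\begin{equation}\label{eq:block}
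 K=\begin{pmatrix}K_0&W\T\\ W&A\end{pmatrix}.
\end{equation}
The blocks $A$ of the matrices $K\in L$ form the \emph{quotient} model $L/F$ on $\RR^m/U_F$.
A \emph{minor} of $L$ is a model $L_G/F$, where $F\subset G$ are faces.
The \emph{increments} of a maximal chain of faces $0=F_0\subsetneq\dots\subsetneq F_r=C$ are the differences of consecutive ranks, and its \emph{length} is $r$.

\begin{lemma}[Minors]\label{lem:minor}
Every minor of a rational model is rational.
\end{lemma}
\begin{proof}
A pointwise limit, on an open set, of rational functions of bounded degree is rational.
To see this, normalize the coefficients of numerator and denominator jointly and pass to a subsequence.

Let $F$ be a face and $g_t=\diag(I,tI)$.
As $t\to\infty$, the spaces $g_tLg_t$ converge to a model $L_\infty$.
It is the direct sum of $L_F$, $L/F$ and a space of off-diagonal blocks.
The maximum defining $Q_L(S)$ is continuous in $L$, so $L_\infty$ is rational.
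The restriction of $Q_{L_\infty}$ to block-diagonal $S$ is also rational, being a limit of restrictions to generic parallel affine spaces.
For such $S$ the MLE is block-diagonal, by uniqueness and the symmetry $W\mapsto-W$.
Thus the restriction is $Q_{L_F}Q_{L/F}$, and both factors are rational.
\end{proof}

A real homogeneous polynomial $f$ is \emph{hyperbolic} in direction $v$ if $f(v)\ne0$ and $t\mapsto f(x+tv)$ has only real roots for every real $x$.
Its \emph{hyperbolicity cone} is the closure of the component of $\{f\ne0\}$ containing $v$.
This cone is convex, and $f$ is invariant under translation along the lines contained in it.
The map $\nabla\log f$ sends its interior into the relative interior of the dual cone \cite{garding}.
The polynomial $p$ and its factors are hyperbolic.

We use two further published results.
\begin{itemize}
\item[(K)] Let $D$ be the Weyl algebra and $s$ an indeterminate.
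The characteristic variety of the $D$-module $D[s]p^s$ is the closure of $\{(K,\lambda\nabla p(K)):p(K)\neq0,\ \lambda\in\CC\}$ \cite{kashiwara}.
\item[(L)] If $\Lambda$ is a hyperbolicity cone and $\Phi$ is a face of it, then $\Lambda^*+\Phi^\perp$ is closed.
Indeed, hyperbolicity cones are amenable \cite{lrs}, and amenable cones have this property \cite{lourenco}.
\end{itemize}

\begin{lemma}[Lifting]\label{lem:lift}
Let $L$ be rational.
Then the reduced numerator and denominator of $q$ are hyperbolic in every direction of $M$.
For every face $F$, each positive semidefinite matrix in $L/F$ is the image of a matrix in $C$.
\end{lemma}
\begin{proof}
Let $K_1,\dots,K_d$ be coordinates on $L$.
By Euler's identity, $\cN=D[s]p^s$ equals $Dp^s$.
Filter it by the $\CC[\partial]$-modules $\cN_k=\sum_{|\alpha|\le k}\CC[\partial]K^\alpha p^s$.
Euler's identity also gives $s\cN_k\subset\cN_{k+1}$.

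The annihilator of $p^s$ is homogeneous for the grading $\deg K_i=1$, $\deg\partial_i=-1$.
So its initial ideal $J\subset\CC[K,x]$ with respect to the degree in $K$ coincides with its ideal of principal symbols.
By (K) and the rationality of $\hat K$, the ideal $J$ defines over $\CC(x)$ the single projective point $[\hat K(x)]$.
This point is reduced, because $J$ contains all $x_j\partial_ip-x_i\partial_jp$ and the gradient map is a local isomorphism there.
Hence $\cN_k$ has rank $k+O(1)$ over $\CC[\partial]$.
If $p^s$ and $K_ip^s$ were independent over $\CC[s,\partial]$, this rank would exceed $2k$.
So for each $i$ there is a nontrivial relation $a_i(s,\partial)K_ip^s=b_i(s,\partial)p^s$.

Put $Z_s(x)=\int_Ce^{-\langle x,K\rangle}p(K)^s\,dK$, which is holomorphic on the tube $M+\mathrm{i}L^*$.
For large real $s$, integration by parts gives $-a_i(s,x)\partial_iZ_s=b_i(s,x)Z_s$.
Thus $\nabla\log Z_s$ is a rational function of $(s,x)$.
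By Laplace's method, $s^{-1}\nabla\log Z_s\to-\nabla\log q$ on $M$.
The convergence is therefore locally uniform off a fixed algebraic hypersurface of the complexified space.

Suppose that a divisor of zeros or poles of $q$ meets the tube.
Take a small transversal complex disc at a generic point of the divisor, with boundary avoiding that hypersurface.
The integral of $(2\pi\mathrm{i})^{-1}d\log Z_s$ over the boundary is an integer.
It is continuous in $s$ for large $s$, hence constant.
But its quotient by $s$ tends to minus the order of $q$ along the divisor, which is not zero.
So no such divisor meets the tube, and by homogeneity the first assertion follows.

Since $q\to0$ at the boundary of $M$, the hyperbolicity cone of its numerator is $C^*$.
Apply (L) to the face $\Phi=C^*\cap F^\perp$.
Its annihilator $\Phi^\perp$ is the kernel of $L\to L/F$, so the image of $C$ in $L/F$ is closed.
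The image contains every positive definite $A\in L/F$, as we see by adding a large relative interior point of $F$ to any preimage.
\end{proof}

Consequently, in a rational model the faces of $L/F$ correspond bijectively to the faces $G\supset F$, and their spans are the minors $L_G/F$.
In particular, a minor of a minor is a minor.

\section{Closed-Form LNML for Linear Concentration Models}

We begin with the simplest case, from which the general structure will follow.

\begin{theorem}[Length two]\label{thm:two}
Let $L$ be rational and have a maximal chain of length two.
Then $L$ is congruent to
\begin{equation}\label{eq:two}
 \left\{\begin{pmatrix}\alpha I_b&B\\ B\T&\gamma I_{b'}\end{pmatrix}:\alpha,\gamma\in\RR,\ B\in\cV\right\},
\end{equation}
where $b\le b'$ and $\cV$ is a linear space such that $BB\T$ is scalar for all $B\in\cV$.
\end{theorem}
\begin{proof}
The rational identity $\hat K(K^{-1}|_L)=K$ shows that, for invertible $K\in L$,
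\begin{equation}\label{eq:unique}
 \nabla\log p(K)\in M\quad\Longrightarrow\quad K\succ0 .
\end{equation}
We use induction on $d$.

Let $d=2$, so that $p$ is a product of real linear forms.
If three of them are pairwise independent, a generic $x\in M$ is positive on a closed sector other than $\pm C$ between consecutive zero lines.
Maximizing $|p|$ on this sector subject to $\langle x,K\rangle=m$ gives $\nabla\log p(K)=x$, contrary to \eqref{eq:unique}.
So there are only two forms, and simultaneous diagonalization gives \eqref{eq:two} with $\cV=0$.

Let $d\ge3$, and let $0\subset e\subset C$ be a maximal chain, with $e$ of rank $c$.
By Lemma~\ref{lem:lift}, $L/e$ is one-dimensional.
Hence every nonzero matrix in $C$ off the ray $e$ has rank at least $m-c$.

We claim that all boundary points near $e$ are extreme.
Otherwise there are proper faces $G_j$ of dimension at least two with points tending to $e$.
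A limit of boundary segments is a boundary segment, and $e$ is a maximal proper face.
So the normalized faces $G_j$ shrink to $e$.
For large $j$, all their nonzero elements then have rank at least $\max(c,m-c)\ge m/2$.
By Lemma~\ref{lem:minor} and induction, $G_j$ contains a face of the form \eqref{eq:two}, and hence two nonzero matrices with independent ranges.
Thus $G_j$ has rank $m$, a contradiction.

It follows that a strictly convex piece of $\partial C$ lies in $\{p_1=0\}$ for an irreducible factor $p_1$ of $p$.
Its normals fill an open piece of $\partial C^*$.
The projective dual of $\{p_1=0\}$ is therefore a hypersurface $\{q_1=0\}$, where $q_1$ divides the numerator of $q$.
By Lemma~\ref{lem:lift}, $q_1$ is hyperbolic.

By biduality, a generic real zero $y$ of $q_1$ is normal to $\{p_1=0\}$ at a generic real point $K$.
The corank is constant along the hypersurface near $K$.
So for $0\neq v\in\ker K$, the nonzero functional $vv\T|_L\in C^*$ annihilates the tangent space.
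Thus $y\in\pm C^*$, and in fact $y\in\pm\partial C^*$ because $q_1$ has no zero in $M$.
A generic real projective line through $M$ meets $\{q_1=0\}$ in $\deg q_1$ distinct real points, but meets $\partial C^*$ in only two.
Hence $q_1$ is a quadric, and it is nondegenerate because its dual is a hypersurface.
We conclude that $C^*$ and $C$ are Lorentz cones.

Write $p=p_1^bp_2$ with $p_1\nmid p_2$, and let $C_2\supsetneq C$ be the hyperbolicity cone of $p_2$.
Suppose that $C_2^*$ meets $M$, so that its relative interior lies in $M$.
\begin{itemize}
\item If $C_2$ contains a line $\RR H$, then a point of $M$ annihilates $H$.
So $H\notin\pm C$ and $p_1(H)\ne0$.
For $K\succ0$ in $L$ we get $\nabla\log p(K+tH)\to\nabla\log p_2(K)\in M$ as $t\to\infty$, although $K+tH$ leaves $C$.
\item If $C_2$ contains no line, take $x$ in the interior of $C_2^*$.
Maximize $|p|$ over the closure of $C_2\setminus C$ subject to $\langle x,K\rangle=m$.
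The maximizer lies outside $C$ and satisfies $\nabla\log p(K)=x$.
\end{itemize}
Both cases contradict \eqref{eq:unique}.
So $C_2^*\subset\partial C^*$, and $C_2^*$ is at most a ray.
Thus $p_2=\xi^{b'-b}$ up to a constant, for some nonzero $\xi\in\partial C^*$ and $b'\ge b$.

Choose distinct extreme rays $e_1,e_2$ with $\xi(e_1)=0$, and make $e_1+e_2=I$ by a congruence.
Since $p(\alpha e_1+\gamma e_2)=\alpha^b\gamma^{b'}$, we may take $e_1=\diag(I_b,0)$ and $e_2=\diag(0,I_{b'})$.
Both quotients $L/e_i$ are one-dimensional, so the diagonal blocks of $L$ are scalar.
Finally, $p=\gamma^{b'-b}\det(\alpha\gamma I-BB\T)$ must have a single root as a polynomial in $\alpha$.
Hence $BB\T$ is scalar.
\end{proof}

In \eqref{eq:two} the ray $\diag(I_b,0)$ has rank $b$, and all other extreme rays have rank $b'$.
Every maximal chain has increments $\{b,b'\}$.
We next pass to arbitrary length.

\begin{theorem}[Structure of rational models]\label{thm:structure}
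Let $L$ be rational, and let $\beta$ be the smallest increment that occurs in a maximal chain.
\begin{enumerate}
\item[(a)] There is an extreme ray $e$ of rank $\beta$.
For every such ray and every face $F\not\ni e$, the supports of $F$ and $e$ are independent, and no face lies strictly between $F$ and $F\vee e$.
\item[(b)] All maximal chains have the same multiset of increments $\mu(L)=\{b_1,\dots,b_r\}$.
\item[(c)] There is an $m\times\beta$ matrix $V$ of rank $\beta$ such that $V\T K^{-1}V$ is scalar for all $K\succ0$ in $L$.
That is, $V\T z$ is spherical throughout the model.
\item[(d)] Every $K\succ0$ in $L$ is a sum $E_1+\dots+E_r$ of extreme elements of $C$ with ranks $b_1,\dots,b_r$.
In coordinates where the $E_i$ are the block identity matrices, all matrices of $L$ have scalar diagonal blocks.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a maximal chain in which $\beta$ occurs as early as possible, say between $F_{i-1}$ and $F_i$.
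If $i>1$, the minor $L_{F_i}/F_{i-2}$ has the form \eqref{eq:two} with $b=\beta$.
Lifting its ray of rank $\beta$ and using it in place of $F_{i-1}$ moves $\beta$ one step earlier.
So $i=1$.
The second assertion holds because a strict inclusion of faces raises the rank by at least $\beta$.

(b) We use induction on $d$.
The case where some maximal chain has length at most two is covered above.
Otherwise let $f\ne e$ be an extreme ray.
By (a), $G=e\vee f$ is a proper face.
By induction, every maximal chain through $e$ or through $f$ has increments $\mu(L_G)\cup\mu(L/G)$.

(c) For $K\succ0$ in $L$, take the largest $t$ with $K'=K-te\in C$.
The face generated by $K'$ does not contain $e$.
By (a), $\ran K'$ is complementary to $\ran e$.
If $e=VV\T$, then $V\T K^{-1}V=t^{-1}I$.

(d) By (a) and (b), the face generated by $K'$ has the increments of $L$ with one $\beta$ removed.
Induction gives the decomposition.
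The face generated by any $r-1$ of the $E_i$ contains a chain of length $r-1$.
It is therefore a maximal proper face, and the quotient by it is one-dimensional.
\end{proof}

By (b), we may speak of the length of a rational model or of one of its faces.
The flag of supports given by (d) depends on $K$, whereas a block-Cholesky model has one elimination order for all $K$.
We now show that a fixed order exists unless different kinds of $2\times2$ Hermitian blocks are mixed.

\begin{definition}
A \emph{spin factor of block size $b$} is a model congruent to \eqref{eq:two} with $b'=b$ and $\cV\ne0$.
A model is \emph{unmixed} if any two of its minors that are spin factors of the same block size have the same dimension.
\end{definition}

For example, the real, complex and quaternionic Hermitian $2\times2$ matrices give spin factors of dimensions $3$, $4$ and $6$.

\begin{theorem}[Classification]\label{thm:main}
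Every block-Cholesky model is rational.
In the coordinates of Definition~\ref{def:bc}, its LNML is
\begin{equation}\label{eq:closed}
 \bar p_n(z^n)\propto\prod_{i=1}^r\sigma_i(\bar\Sigma_n)^{-\frac{b_i(n+\nu)}2},\qquad
 \sigma_i(S)=\frac1{b_i}\min_{R\in\cW_i}\tr\bigl[(R\ \ I)\,S_{[i]}\,(R\ \ I)\T\bigr],
\end{equation}
where $S_{[i]}$ is the principal submatrix on the first $i$ blocks and $\cW_1=0$.
Conversely, every unmixed rational model is block-Cholesky.
\end{theorem}
\begin{proof}
The positive definite matrices of $L_i$ are $\diag(K',0)+\alpha(R\ I)\T(R\ I)$, where $K'\succ0$ in $L_{i-1}$, $R\in\cW_i$ and $\alpha>0$ vary independently.
Maximizing over them gives $Q_{L_i}=Q_{L_{i-1}}\sigma_i^{b_i}$.
Each $\sigma_i$ is the value of a least squares problem, so it is rational.
With \eqref{eq:lnml}, this proves \eqref{eq:closed}.

Now let $L$ be rational and unmixed.
Call a face $F$ \emph{collapsible} if, in the notation \eqref{eq:block}, the Schur complement $K_0-W\T A^{-1}W$ lies in $L_F$ for all $K\succ0$ in $L$.
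This is the analogue of collapsibility in graphical models \cite{frydenberg} and of modularity in lattices \cite{stanley}.
The zero face is collapsible.
Steps 1--4 show that every proper collapsible face extends to a collapsible face of length one more.
The selection rule is modelled on maximum cardinality search \cite{ty}.

\medskip\noindent\emph{Step 1: free rays.}
Fix a proper collapsible face $F$.
Put $\cA=L/F$, and let $\bar L$ be the space of pairs $(W,A)$ arising from $L$.
For a face $P$ of $\cA$ with corresponding face $G\supset F$, call $L_G$ the \emph{model over $P$}.
The face $F$ remains collapsible in $L_G$, because the Schur complement is continuous along decreasing sequences.

For a matrix $R$ of the same shape as $W$, put
\[
 \cA_R=\{A:(AR,A)\in\bar L\},\qquad A^R=(R\ I)\T A\,(R\ I).
\]
Call $R$ \emph{admissible} if $\cA_R$ contains a positive definite matrix.
For admissible $R$, collapsibility gives $A^R\in L$ for positive definite $A\in\cA_R$, and by linearity for all $A\in\cA_R$.
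Thus $\cA_R$ is identified with the span of a face $F_R$ whose support is complementary to $U_F$.

The congruence that replaces $W$ by $W-AR$ fixes $L_F$ and moves $R$ to $0$.
We call it a \emph{shear}.
When $0$ is admissible, take $A_1\succ0$ in $\cA_0$.
The Schur complement of $K+t\diag(0,A_1)$ tends to $K_0$ as $t\to\infty$, so $K_0\in L_F$ for all $K\in L$.
This identifies $L/F_R$ with $L_F$.
Theorem~\ref{thm:structure}(b) now gives
\begin{equation}\label{eq:mu}
 \mu(\cA_R)=\mu(\cA)\qquad\text{for all admissible }R.
\end{equation}
A maximal chain of $\cA_R$ therefore generates a maximal chain of $\cA$.
In particular, extreme rays of $\cA_R$ are extreme in $\cA$.

From now on, $\beta$ is the smallest increment of $\cA$, and a \emph{$\beta$-ray} is an extreme ray of $\cA$ of rank $\beta$.
The \emph{lifts} of a $\beta$-ray $a$ are the elements of
\[
 \Lambda_a=\{W:(W,a)\in\bar L,\ \ran W\subset\ran a\}.
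\]
This affine space is nonempty by Lemma~\ref{lem:lift}.
Let $\cW_a$ be its direction, and call $k(a)=\dim\cW_a$ the \emph{degree} of $a$.

Every lift $W$ has the form $aR$ with $R$ admissible.
Indeed, choose $A'\succeq0$ in $\cA$ with range complementary to $\ran a$, as in Theorem~\ref{thm:structure}(c).
Choose $(W',A')\in\bar L$ with $\ran W'\subset\ran A'$, by Lemma~\ref{lem:lift}, and take $R=(a+A')^{-1}(W+W')$.
So each lift determines a matrix $a^R\in C$ of rank $\beta$.

Call $a$ \emph{free} if $a\in\cA_R$ for every admissible $R$.
If $a$ is free, the corresponding face $G\supset F$ is collapsible.
To see this, take $K\succ0$ in $L$ and put $R=A^{-1}W$.
Write $A=ta+A'$, where $A'\succeq0$ has range complementary to $\ran a$.
Then $A'\in\cA_R$, the range of $(A')^R$ is complementary to $U_G$, and $K-(A')^R\in L_G$.
This difference is the Schur complement of $K$ on $U_G$.

It therefore suffices to prove that \emph{every $\beta$-ray of maximal degree is free}.

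\medskip\noindent\emph{Step 2: curves of lifts.}
Let $a(t)$ be a smooth curve of $\beta$-rays, with $a=a(0)$ and $\dot a=\dot a(0)\notin\RR a$.
Let $W(t)\in\Lambda_{a(t)}$ be smooth.
We claim that $\ran a+\ran\dot a$ is the support of a face $P$ of $\cA$ whose span $\cA_P$ is a spin factor of block size $\beta$.
We also claim that, in the model over $P$, there is an $R$ with
\begin{equation}\label{eq:tangent}
 \cA_R=\cA_P,\qquad W(0)=aR,\qquad \dot W(0)=\dot aR .
\end{equation}

Write the matrix in $C$ determined by $W(t)$ as $e(t)=X(t)X(t)\T$, where $X(t)$ is smooth and has $\beta$ columns.
In the quotient by $e(0)$, the matrices $t^{-2}e(t)$ converge to the image of $\dot X(0)\dot X(0)\T$.
By Lemma~\ref{lem:lift}, there is a face $H$ of $C$ with support $\ran X(0)+\ran\dot X(0)$.
Its image generates a face $P$ of $\cA$ with support $\ran a+\ran\dot a$.
This support is strictly larger than $\ran a$, so it has dimension at least $2\beta$.
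Hence $H$ and $P$ both have rank $2\beta$, and $L_H$ embeds in $\cA_P$.
Both have length two, with increments $\{\beta,\beta\}$.

The space $L_H$ contains $e(0)$, $\dot e(0)$ and a relative interior point of $H$, and these are linearly independent.
By Theorem~\ref{thm:two}, $L_H$ and $\cA_P$ are spin factors of block size $\beta$.
Since $L$ is unmixed, the embedding is onto.
Writing $U_H$ as the row space of $(R\ I)$ in the model over $P$ gives \eqref{eq:tangent}.

\medskip\noindent\emph{Step 3: quotients of length two.}
If $\cA$ has length one, there is nothing to prove.
Suppose that it has length two, and so has the form \eqref{eq:two}.
If $\cV=0$, then \eqref{eq:mu} gives $\cA_R=\cA$.
If $b<b'$, then \eqref{eq:mu} and Theorem~\ref{thm:structure}(a) show that $\cA_R$ contains the unique $\beta$-ray.
In both cases all $\beta$-rays are free.

Now let $\cA$ be a spin factor, and put $\ell=\dim\cV$.
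It is spanned by $I$ and $\ell+1$ anticommuting symmetric involutions.
Its extreme rays are the projections $a=(I+J)/2$, where $J$ runs over the unit sphere in the span of these involutions.
The degree is a semialgebraic function of $a$, so it is constant along some smooth arc.
On such an arc, every lift extends to a smooth curve of lifts.
Step~2 therefore gives an $R_0$ with $\cA_{R_0}=\cA$.
After a shear we may take $R_0=0$, and then $\bar L=\cW\times\cA$ for a linear space $\cW$.
Put
\[
 \cM=\{R:\cA_R=\cA\}=\{R:\cA R\subset\cW\}.
\]

We show that $\cA\cM\subset\cM$.
Take $R\in\cM$, a ray $a=(I+J)/2$, and a unit $J'$ anticommuting with $J$.
Choose a curve of rays through $a$ with $\dot a=J'$, and the lifts $W(t)=t\,a(t)R$.
Then \eqref{eq:tangent} gives $J'aR\in\cM$.
Repeating the argument with $J'aR$ and the ray $I-a$ gives $J'(I-a)J'aR=aR\in\cM$.
The rays span $\cA$, so $\cA\cM\subset\cM$.

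Call $a$ \emph{special} if $\cW_a\not\subset\cM$.
A non-special ray has $\cW_a=a\cM$ and degree $\frac12\dim\cM$, and a special ray has larger degree.
There are only finitely many special rays.
Otherwise they contain an arc of constant degree, and Step~2 puts every lift on that arc in $a\cM$.

Fix $A\succ0$ in $\cA$ that does not lie in the span of two special rays.
For $W\in\cW$, the matrix $R=A^{-1}W$ is admissible.
By \eqref{eq:mu}, $A$ is a positive combination of two extreme rays $a,a'\in\cA_R$.
Then $W=AR\in\cW_a+\cW_{a'}$, and at most one of the two rays is special.
A vector space is not a finite union of proper subspaces, so
\begin{equation}\label{eq:W}
 \cW=\cM+\cW_{a_1}
\end{equation}
for some ray $a_1$.

No ray $a\ne a_1$ is special.
Indeed, let $N+W_1\in\cW_a$ with $N\in\cM$ and $W_1\in\cW_{a_1}$.
Then $(I-a)W_1\in\cM$.
Since $a_1(I-a)a_1$ is a nonzero multiple of $a_1$, we get $W_1\in\cM$.

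Finally, $A^{-1}\in\cA$ and $a_1A^{-1}a_1\in\RR a_1$ for $A\succ0$ in $\cA$.
Thus \eqref{eq:W} gives $a_1A^{-1}\cW\subset\cW$, so $a_1$ is free.
If $a_1$ is not special, then $\cW=\cM$ and all rays are free.
This proves the claim of Step~1 for length two.

\medskip\noindent\emph{Step 4: quotients of greater length.}
We use induction on the length of $\cA$; note that minors of $L$ are again rational and unmixed.

All spin factors of block size $\beta$ among the minors of $L$ have the same $\ell$.
The irreducible modules of the real Clifford algebra on $\ell+1$ anticommuting involutions have a common dimension $2h$.
Here $h\ge\ell$, because $\ell$ of the involutions map a nonzero eigenvector of the remaining one to independent vectors of the opposite eigenspace.
Put $h=1$ if there is no such minor.
The number $\frac12\dim\cM$ in Step~3 is always a multiple of $h$.

Call a $\beta$-ray \emph{exceptional} if its degree is not a multiple of $h$.
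There are only finitely many exceptional rays.
Indeed, let $c$ lie on an arc of constant degree.
By Step~2, $c$ is non-special in the model over the face $P$ determined by the tangent to the arc, so $h$ divides $k(c)$.

Let $a$ be a $\beta$-ray of maximal degree $k$.
By continuity, it suffices to show that $a\in\cA_R$ for $R=A^{-1}W$ with $K\succ0$ generic.
Assume that $A$ lies in none of the proper subspaces spanned by subsets of the finite set consisting of $a$ and the exceptional rays.
Then either $\cA_R=\cA$ and we are done, or $\cA_R$ has an extreme ray $f\ne a$ that is not exceptional.
The rank of $f$ may exceed $\beta$.

Shear so that $R=0$, and let $L'$ be the quotient of $L$ by the ray $\diag(0,f)$.
Schur complements on $U_F$ in $L'$ are limits of those of $K+t\diag(0,f)$, so they lie in $L_F\subset L'$.
Hence $L'$ has a collapsible face with support $U_F$, and its quotient by this face is $\cA/f$.
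By Lemma~\ref{lem:lift}, $0$ is admissible for $L'$, with associated space $\cA_0/f$.

We claim that every $\beta$-ray $\bar c$ of $\cA/f$ has degree at most $k$.
It corresponds to a face $P\ni f$ of $\cA$ of length two, which contains a $\beta$-ray $c\ne f$.
Choose coordinates on $U_P$ with $c=\diag(I,0)$ and $f=\diag(0,I)$.
By Lemma~\ref{lem:lift}, the lifts of $\bar c$ are the upper blocks $W_1$ of the pairs $(W,A)$ in the model over $P$ with $A_{11}=I$.
In particular,
\begin{equation}\label{eq:deg}
 k(\bar c)\ge k(c).
\end{equation}

Suppose that $c$ can be chosen free in the model over $P$.
Then $c(A+tf)^{-1}W$ is a lift of $c$ for large $t$, and it converges to $\binom{W_1}{0}$.
So $k(\bar c)=k(c)\le k$.

By Step~3, the only other possibility is that $\cA_P$ is a spin factor and $f$ is its special ray.
In that case \eqref{eq:W} shows that $W\in AR_0+\cM+\cW_f$ for a fixed $R_0$.
When $A_{11}=I$, the upper block of $AR_0$ varies in at most $\ell$ dimensions.
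Since $k(f)>\frac12\dim\cM$ and both numbers are multiples of $h$,
\[
 k(\bar c)\le\tfrac12\dim\cM+\ell\le\tfrac12\dim\cM+h\le k(f)\le k .
\]
This proves the claim.

By Theorem~\ref{thm:structure}(a), the image $\bar a$ of $a$ is a $\beta$-ray of $\cA/f$.
By the claim and \eqref{eq:deg}, it has maximal degree.
Induction gives $\bar a\in\cA_0/f$.
Lift $\bar a$ to a positive semidefinite matrix of $\cA_0$, by Lemma~\ref{lem:lift}, and add $f$.
The result shows that $0$ is admissible in the model over $a\vee f$.
There $a$ has maximal degree, so Step~3 gives $a\in\cA_0$.
Thus $a$ is free.

\medskip\noindent\emph{Step 5: conclusion.}
Starting from the zero face, we obtain a collapsible maximal proper face $F$.
After a congruence, $\cA=\RR I$ and $0$ is admissible.
By Step~1, $L$ then consists of the matrices \eqref{eq:block} with $K_0\in L_F$, $A=\alpha I$ and $W$ in a linear space $\cW$.
Collapsibility says that $W\T W\in L_F$ for all $W\in\cW$.
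By induction on $m$, the model $L_F$ is block-Cholesky, and hence so is $L$.
\end{proof}

The hypothesis can often be checked from the block sizes alone.

\begin{corollary}[A criterion by block sizes]\label{cor:sizes}
Suppose that $L$ has a maximal chain in which no even increment occurs twice.
Then $L$ has a closed-form LNML if and only if it is block-Cholesky.
This applies to every coloured graphical model, with equalities imposed on the precision matrix, in which adjacent vertices have different colours and no two vertex colour classes have the same even size.
\end{corollary}
\begin{proof}
Let $L$ be rational, with a minor that is a spin factor of block size $b$.
Then $b$ occurs twice in $\mu(L)$, so $b$ is odd.
If $\dim\cV\ge2$, there are orthogonal matrices $B_1,B_2\in\cV$ with $B_1B_2\T$ skew-symmetric, which is impossible for odd $b$.
So all such minors have dimension three, and $L$ is unmixed.
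In the coloured model, the diagonal blocks of the colour classes are free scalars.
Adding one class at a time gives a maximal chain whose increments are the class sizes.
\end{proof}

Finally, we show that mixing real and complex blocks does produce further closed forms.
Identify $\CC^k$ with $\RR^{2k}$, so that a Hermitian matrix is a real symmetric matrix of twice the size.
For $w\in\RR^k$, let $W_w$ be the real $2k\times2$ matrix of the map $\CC\to\CC^k$, $\zeta\mapsto\zeta w$.

\begin{theorem}[Closed forms without an elimination order]\label{thm:example}
For $k\ge2$ and $m=2k+2$, the model
\[
 L=\left\{\begin{pmatrix}\diag(t_1,t_2)&W_w\T\\ W_w&A\end{pmatrix}:t_1,t_2\in\RR,\ w\in\RR^k,\ A=A^*\in\CC^{k\times k}\right\}
\]
is rational but not block-Cholesky.
Write $\langle x,K\rangle=t_1x_1+t_2x_2+2w\T y+\tr_\CC AX$ with $X$ Hermitian.
Then
\begin{equation}\label{eq:example}
 q(x)\propto x_1x_2\,({\det}_\CC X)^2\left(1-\frac{y\T(\operatorname{Re}X)^{-1}y}{x_1+x_2}\right)^2 .
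\end{equation}
\end{theorem}
\begin{proof}
We omit additive constants.
With $\eta=w^*A^{-1}w$, we have $\det K=({\det}_\CC A)^2(t_1-\eta)(t_2-\eta)$.
Maximizing over $t_1$ and $t_2$ gives $-\log q=-\log(x_1x_2)+g(x_1+x_2)$, where
\[
 g(u)=\max_{A\succ0,\,w}\{2\log{\det}_\CC A-u\eta-2w\T y-\tr_\CC AX\}.
\]
To find $g$, we evaluate the following maximum over positive definite Hermitian matrices in two ways:
\[
 \max_{t,w,A}\Bigl\{2\log{\det}_\CC\begin{pmatrix}t&w\T\\ w&A\end{pmatrix}-tu-2w\T y-\tr_\CC AX\Bigr\}.
\]
Eliminating $t$ first gives $g(u)-2\log u$.
Using instead the independent parameters $t$, $w/t$ and $A-ww\T/t$ gives
\[
 -2\log{\det}_\CC X-2\log\bigl(u-y\T(\operatorname{Re}X)^{-1}y\bigr).
\]
This proves \eqref{eq:example}.

A block-Cholesky model has a nonzero symmetric $P$ with $KPK\in L$ for all $K\in L$.
In the coordinates of Definition~\ref{def:bc} it is the projection onto the last block, and its existence is invariant under congruence.
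Suppose that $P$ has this property for our model.
By polarization, $KPK'+K'PK\in L$ for all $K,K'\in L$.
Taking $K=K'=I$ gives $P\in L$; denote its coordinates by $(\tau_1,\tau_2,v,A_P)$.

Let $E_1,E_2$ be the first two diagonal matrix units, and let $K_w\in L$ have only the off-diagonal blocks given by $w$.
A matrix $W_w$ with one zero column vanishes.
Therefore the choice $K=E_1$, $K'=\diag(0,I)$ gives $v=0$, and the choice $K=E_i$, $K'=K_w$ gives $\tau_i=0$.
The choice $K=\diag(0,A)$, $K'=K_w$ shows that $AA_Pw$ is real for every Hermitian $A$ and every real $w$.
Taking $A=I$ shows that $A_Pw$ is real.
Taking $A$ purely imaginary then shows that every real skew-symmetric matrix annihilates $A_Pw$.
Since $k\ge2$, we get $A_P=0$, and hence $P=0$.
\end{proof}

\section{Discussion}

Among unmixed linear concentration models, Theorem~\ref{thm:main} settles how far the rational closed form of \cite{miyaguchi} extends.
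Whenever it exists, the code length is, up to the logarithm of the capacity, a weighted sum of logarithms of $r$ residual variances.
Each of them comes from one linear least squares problem.
Rationality does not depend on $\nu$ or $\Sigma_0$, so no choice of these hyperparameters changes the answer.

Our results concern the dependence of the LNML on the data.
We have not evaluated the capacity, and we do not claim that the sequential decomposition of \cite{miyaguchi} holds for these models.

For mixed models, Theorem~\ref{thm:structure} applies, but we do not have a classification.
The model of Theorem~\ref{thm:example} arises by conditioning a block-Cholesky model on the variable that would be eliminated first, and attaching the resulting conditional model to a different marginal.
It remains open whether operations of this kind, together with the step in Definition~\ref{def:bc}, generate all rational models.

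\end{document}
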